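# Sharp Lower Bounds for Deterministic Black-Box Newton Methods in Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semismooth, smoothing and interior-point methods for a program with $r$ second-order cones solve linear systems of a common block form. We bound the number of these systems from below for every deterministic method that learns the matrices of the problem only by solving such systems, one right-hand side at a time. All other computations are free, and the iterates are unrestricted. For large $r$ and small $\varepsilon$, such a method needs $\Omega(\min\{r,\sqrt r\log(1/\varepsilon)\})$ systems in the worst case to find the optimal value of a linear second-order cone program to within $\varepsilon$ times the initial duality gap, even from a perfectly centered start. The interior-point bound is therefore optimal in this model for $\varepsilon\ge\exp(-\sqrt r)$. For strongly convex quadratic objectives with condition number $\kappa\ge5$, it takes $\Omega(\min\{r,\sqrt r\log(1+\sqrt{\kappa/r})\})$ systems to find the optimal value within a factor of two.

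**Key Words:** Second-order cone program, semismooth Newton method, globalization, interior-point method, oracle complexity, lower bound

## 1 Introduction

This paper concerns the second-order cone program (SOCP)

$$\min\ f(x)\quad\text{s.t.}\quad Ax=b,\ \ x\in\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_r .$$

Here $A\in\mathbb R^{m\times n}$, the function $f$ is linear or convex quadratic with Hessian $H$, and

$$\mathcal K_i=\{(x_{i0},\bar x_i)\in\mathbb R\times\mathbb R^{n_i-1}\mid x_{i0}\ge\|\bar x_i\|\},\qquad n_1+\cdots+n_r=n .$$

With $P_{\mathcal K}$ denoting the projection onto $\mathcal K$, the KKT points $z=(x,\mu,\lambda)$ are the zeros of

$$M(z):=\begin{pmatrix}\nabla f(x)-A^T\mu-\lambda\\ Ax-b\\ x-P_{\mathcal K}(x-\lambda)\end{pmatrix}.$$

Kanzow and Fukushima [7] gave conditions, not including strict complementarity, under which the semismooth Newton method for $M(z)=0$ converges locally quadratically. They noted that such methods sometimes outperform interior-point methods although their theory is less developed, and they asked how the method should be globalized. Local convergence under weak assumptions has received much attention since then, see, e.g., [6, 9]. On the global side, a smoothing Newton method was recently shown to need $O(\sqrt r\log(1/\varepsilon))$ iterations [3], which equals the classical interior-point bound [14, 15]. It is natural to ask whether some globalization can do better.

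The lower bounds known to us concern particular step rules or methods that stay near a central path. Nesterov and Todd [16] proved the optimality of the central path among short-step primal-dual trajectories. For linear programs with $r$ inequalities, Todd and Ye [17] showed that a class of long-step methods can need $\Omega(r^{1/3})$ iterations to reduce the gap by a constant factor. Redundant Klee–Minty cubes give bounds close to $\sqrt r$ for path-following methods [4, 10], and tropical examples rule out strong polynomiality for barrier path-following [1]. One globalization of a semismooth method is treated in [5]. These results do not apply to a method that may leave the cone, guess active sets and change its metric at will. Lower bounds for second-order oracles [2] do not apply either, since they rely on nonquadratic objectives.

Our starting point is Proposition 3.2 of [7], which studies matrices of the form

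$$W=\begin{pmatrix}H&-A^T&-I\\ A&\delta I&0\\ V^a&0&V^b\end{pmatrix}\tag{1}$$

with $\delta=0$. Semismooth, smoothing and interior-point methods differ in their choice of $V^a$, $V^b$ and the right-hand side. We treat the solution of one such system as an oracle call.

Our aim is to determine how many calls a deterministic method needs if it has no other access to $H$ and $A$. Let $r\ge10^5$. For linear SOCPs with a centered starting point and $\exp(-\sqrt r)\le\varepsilon\le2^{-10}$, the answer is

$$\Theta\big(\sqrt r\,\log(1/\varepsilon)\big),$$

whatever the dimensions of the cones. Thus no globalization within this model improves on interior-point methods by more than a constant factor in the worst case. We also prove a lower bound for strongly convex quadratic objectives, where the local theory of [7] applies to every instance. If the condition number satisfies $5\le\kappa\le r$, then finding the optimal value within a factor of two takes as many Newton systems, up to a constant, as it takes accelerated projected gradient steps.

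The proofs use a resisting oracle in the sense of Nemirovski and Yudin [12]. As in Nemirovski's bounds for matrix-vector products [11], the matrix is fixed only after all calls have been answered. The usual argument rotates a fixed hard problem, which is not possible here because the cone is known. We show instead that every Newton system can be answered at the price of four cones and a loss of a factor $1+O(r^{-1/2})$ in scale.

Section 2 defines the model and constructs the resisting oracle. Sections 3 and 4 apply it to nonlinear and linear SOCPs, respectively. Section 5 discusses the limits of the results.

We call $x_{i0}$ the axial component of the $i$th block. The vector $e\in\mathcal K$ has axial components one and all other components zero, so $e^Te=r$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_R$ for the indicator vector of a set $R$, and $\mathbf 1_a$ for the $a$th unit vector. Norms are Euclidean or spectral, and inequalities between vectors are componentwise. No attempt is made to optimize constants.

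## 2 Newton Systems and a Resisting Oracle

We begin with the class of methods.

**Definition 2.1** *A* query *consists of a number $\delta\ge0$, a vector $h=(h_1,h_2,h_3)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^n$, and matrices $V^a,V^b\in\mathbb R^{n\times n}$ such that*

$$V^au+V^bv=0\quad\Longrightarrow\quad u^Tv\le0 .\tag{2}$$

*An* answer *is any nonzero pair $(\Delta z,t)$, with $\Delta z=(\Delta x,\Delta\mu,\Delta\lambda)$ and $t\in\mathbb R$, such that $W\Delta z=th$ for the matrix (1).*

*A* black-box Newton method *is given $\mathcal K$, $m$, $b$ and $\nabla f(0)$. Each of its queries, its decision to stop, and its output are arbitrary deterministic functions of these data and the previous answers.*

If $W$ is nonsingular, an answer amounts to the solution $W^{-1}h$. If $W$ is singular, the answer may be a null vector.

Condition (2) holds if $V^a,V^b$ are commuting symmetric positive semidefinite matrices with a positive definite sum, as one sees in a common eigenbasis. This is the setting of [7, Proposition 3.2]. It includes the following choices.

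- The pairs $(I-V,V)$ with $0\preceq V\preceq I$ cover all generalized Jacobians $V$ of $P_{\mathcal K}$ and the Jacobians of its usual smoothings.
- The pairs $(D,I)$ with $D\succeq0$ cover Nesterov–Todd scalings and the Hessian of any barrier for $\mathcal K$.
- The pairs $(I,D)$ with $D\succeq0$ give, for $H=0$, the systems with matrix $ADA^T+\delta I$ that arise in augmented Lagrangian methods.

The matrices need not be block diagonal. A positive semidefinite regularization $C$ of $H$ is obtained by using $(V^a+V^bC,V^b)$, which again satisfies (2).

Matrix-vector products are queries as well. Take $V^a=I$, $V^b=0$ and $\delta=1$. Then $h=(0,0,x)$ gives $\Delta\mu=-Ax$, and $h=(0,\mu+Ax,x)$ gives $\Delta\lambda=Hx-A^T\mu$. Hence two queries evaluate $M$.

Our hard problems will be built from a hidden subspace $L\subseteq\mathbb R^d$. The next definition describes what a query asks about $L$.

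**Definition 2.2** *A* test *in $\mathbb R^d$ is a finite-dimensional vector space $U$ with $\dim U\ge d+1$, together with linear maps $p,q:U\to\mathbb R^d$ and $t:U\to\mathbb R$, such that*

$$t(\omega)=0\quad\Longrightarrow\quad p(\omega)^Tq(\omega)\le0 .$$

*A* reply *is a nonzero element $\omega\in U$. It is* correct *for a subspace $L$ if $p(\omega)\in L$ and $q(\omega)\in L^\perp$.*

We usually omit the argument $\omega$. The key observation is that every test has a reply in which $p$ and $q$ are orthogonal and each of them, unless it vanishes, has large entries of both signs.

**Lemma 2.3** *Let $J\subseteq\{1,\dots,d\}$ with $|J|\ge3000$. Every test in $\mathbb R^d$ has a reply such that $p^Tq=0$ and, for four distinct indices $i_1,\dots,i_4\in J$,*

$$q_{i_1}\ge\tfrac18\|q\|,\qquad q_{i_2}\le-\tfrac18\|q\|,\qquad p_{i_3}\ge\tfrac18\|p\|,\qquad p_{i_4}\le-\tfrac18\|p\| .\tag{3}$$

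**Proof.** First suppose that $U=\{(p,q,t)\mid p+Dq=tw\}$, where $w\in\mathbb R^d$ and $D+D^T$ is positive definite. For $\alpha>0$, put $u:=p/\alpha+q$ and $y:=p/\alpha-q$. Then $U$ is described by

$$u=V_\alpha y+tw_\alpha,\qquad V_\alpha:=(D+\alpha I)^{-1}(D-\alpha I),\quad w_\alpha:=2(D+\alpha I)^{-1}w .$$

Since $\|u\|^2-\|y\|^2=4p^Tq/\alpha$ is nonpositive for $t=0$, we have $\|V_\alpha\|\le1$.

Consider the set of those $\alpha$ for which $(V_\alpha)_{jj}\ge0$ for at least half of the indices $j\in J$, and the corresponding set for $(V_\alpha)_{jj}\le0$. These sets are closed in $(0,\infty)$ and cover it. Both are nonempty, because $V_\alpha\to I$ as $\alpha\to0$ and $V_\alpha\to-I$ as $\alpha\to\infty$. Hence they have a common element $\alpha$. Fix it and write $V:=V_\alpha$.

Choose distinct indices $i_1,i_2\in J$ with $V_{jj}\le0$ and $i_3,i_4\in J$ with $V_{jj}\ge0$ such that, for any two different indices $i,j$ among them,

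$$|V_{ij}|\le\tfrac1{14},\qquad |(w_\alpha)_i|\le\tfrac1{14}\|w_\alpha\| .$$

This can be done one index at a time. Indeed, a vector of norm at most one has fewer than $196$ entries of modulus greater than $1/14$, so at most $196+3(1+2\cdot196)<1500$ indices are excluded at any stage.

For $\tau\in[0,1]$, let

$$y:=\tau(-\mathbf 1_{i_1}+\mathbf 1_{i_2}+\mathbf 1_{i_3}-\mathbf 1_{i_4}),\qquad t:=1-\tau,\qquad u:=Vy+tw_\alpha .$$

We have $\|u\|\ge\|y\|$ at $\tau=0$ and $\|u\|\le\|y\|$ at $\tau=1$. Choose $\tau$ with $\|u\|=\|y\|=2\tau$. Then $p:=\alpha(u+y)/2$ and $q:=(u-y)/2$ are orthogonal, and $(p,q,t)$ is a nonzero element of $U$.

Since $\|tw_\alpha\|\le\|u\|+\|Vy\|\le4\tau$, each of the four indices satisfies

$$|u_i-V_{ii}y_i|\le\tfrac3{14}\tau+\tfrac4{14}\tau=\tfrac12\tau .$$

By the signs of the diagonal entries, the numbers $q_{i_1}$, $-q_{i_2}$, $p_{i_3}/\alpha$ and $-p_{i_4}/\alpha$ are all at least $\tau/4$. As $\|q\|\le2\tau$ and $\|p/\alpha\|\le2\tau$, we obtain (3).

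Now consider a general test. If the map $\omega\mapsto(p,q,t)$ has a nonzero kernel, any nonzero element of the kernel is a suitable reply. Otherwise we identify $U$ with its image. The map $(p,q,t)\mapsto(p-q,t)$ is injective on $U$, since $p=q$ and $t=0$ imply $\|p\|^2\le0$. By dimension it is bijective. Therefore

$$U=\{(p,q,t)\mid p+q=V(p-q)+tw\}$$

for some vector $w$ and some matrix $V$ with $\|V\|\le1$.

Replacing $V$ by $\rho V$ with $0<\rho<1$ gives a test of the first kind, with $D=(I-\rho V)^{-1}(I+\rho V)$. Normalize its reply to unit length and let $\rho\to1$. Along a subsequence, the four indices are constant and the replies converge. The limit is a nonzero element of $U$ that satisfies $p^Tq=0$ and (3). $\square$

We next describe the information kept by the resisting oracle. A *frame* consists of an index set $\mathcal I\subseteq\{1,\dots,d\}$, subspaces $X,S\subseteq\mathbb R^d$, and matrices $F,G$ with nonnegative columns $f_a,g_a\in\mathbb R^d$ $(a\in\mathcal I)$, such that

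(F1) $X\perp S$ and $\dim X=\dim S=(d-|\mathcal I|)/2$;

(F2) $F^TG=I$, and $f_a\perp S$ and $g_a\perp X$ for all $a\in\mathcal I$;

(F3) $f_a-\mathbf 1_a$ and $g_a-\mathbf 1_a$ vanish on $\mathcal I$ for all $a\in\mathcal I$.

The subspaces $X$ and $S$ will be the parts of $L$ and $L^\perp$ that have already been fixed. The definition is symmetric under the exchange of $(X,F)$ and $(S,G)$. We measure the size of $F$ by

$$\varphi(F):=\sum_{a\in\mathcal I}\|f_a-\mathbf 1_a\|^2 ,$$

and likewise for $G$. The following result shows that the undetermined part of $L$ can be described in $\mathbb R^{\mathcal I}$.

**Lemma 2.4** *Given a frame, let $p\perp S$ and $q\perp X$, and put $\hat p:=G^Tp$ and $\hat q:=F^Tq$. Then*

$$p-F\hat p\in X,\qquad q-G\hat q\in S,\qquad p^Tq=\hat p^T\hat q .$$

**Proof.** The matrix $G^T$ vanishes on $X$ and is a left inverse of $F$. Hence $X+\operatorname{range}F$ is a direct sum of dimension $(d+|\mathcal I|)/2$. It is contained in $S^\perp$, which has the same dimension, so the two spaces coincide. Applying $G^T$ to the resulting decomposition of $p$ gives the first statement. The second follows by symmetry, and the third follows from (F1) and (F2). $\square$

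A vector with large entries of both signs can be added to $S$ at a small cost. The construction is a partial step of the double description method, in which each generator is combined with one of two pivots.

**Lemma 2.5** *Given a frame, let $0\ne w\in\mathbb R^{\mathcal I}$ satisfy $w_i\ge\|w\|/8$ and $w_j\le-\|w\|/8$. Then there is a frame $(\mathcal I',X',S',F',G')$ with*

$$\mathcal I'=\mathcal I\setminus\{i,j\},\qquad X'\supseteq X,\qquad S'=S+\operatorname{span}\{Gw\},\qquad g'_a=g_a\ \ (a\in\mathcal I'),$$

*and*

$$\varphi(F')\le\Big(\sqrt{\varphi(F)}+8\max\{\|f_i-\mathbf 1_i\|,\|f_j-\mathbf 1_j\|\}\Big)^2+64 .\tag{4}$$

**Proof.** For $a\in\mathcal I'$, let $\pi(a):=j$ if $w_a\ge0$ and $\pi(a):=i$ otherwise. Define

$$\beta_a:=\frac{|w_a|}{|w_{\pi(a)}|},\qquad f'_a:=f_a+\beta_af_{\pi(a)}\ge0,\qquad X':=X+\operatorname{span}\{w_if_j-w_jf_i\}.$$

Since $f_a^TGw=w_a$, the vectors $f'_a$ and $w_if_j-w_jf_i$ are orthogonal to $Gw$, and hence to $S'$. Moreover, $X\perp Gw$, and $f_i,f_j$ are orthogonal to all $g_a$ with $a\in\mathcal I'$. This gives $X'\perp S'$ and (F2). The dimensions of $X$ and $S$ both increase by one, because the sums in the proof of Lemma 2.4 are direct. Property (F3) holds because $f_i$ and $f_j$ vanish on $\mathcal I'$.

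To prove (4), write

$$f'_a-\mathbf 1_a=\big[(f_a-\mathbf 1_a)+\beta_a(f_{\pi(a)}-\mathbf 1_{\pi(a)})\big]+\beta_a\mathbf 1_{\pi(a)} .$$

The bracket vanishes on $\mathcal I$, so it is orthogonal to the last term. Now (4) follows from $\sum_a\beta_a^2\le64$ and the triangle inequality for the Frobenius norm. $\square$

We can now prove the general result on which both lower bounds rest.

**Proposition 2.6** *Let $d\ge24000$ be divisible by four, let $0\le k\le d/8$ be an integer, and put*

$$R:=\{1,\dots,d/4\},\qquad\gamma:=\exp(64k/\sqrt d).$$

*One can reply to any sequence of at most $k$ tests in $\mathbb R^d$, each of which may depend on the earlier replies, in such a way that the following statements hold at the end.*

*(a) All replies are correct for two subspaces $L_0,L_1$ of dimension $d/2$.*

*(b) There are $p^*\in L_1$ and $q^*\in L_0^\perp$ such that both $v=p^*$ and $v=q^*$ satisfy*

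$$v\ge\mathbf 1_R,\qquad\|v\|^2\le(1+64k\gamma)\,\frac d4,\qquad\mathbf 1^Tv\le\gamma\,\frac d4 .\tag{5}$$

**Proof.** Define $\varphi_0:=0$ and $\varphi_{\ell+1}:=(1+32/\sqrt d)^2\varphi_\ell+64$. This sequence is increasing, and $\varphi_k\le64k\gamma$. After $\ell$ replies we maintain a frame such that

$$R\subseteq\mathcal I,\qquad|\mathcal I|\ge d-4\ell,\qquad\varphi(F)\le\varphi_\ell,\qquad\varphi(G)\le\varphi_\ell,$$

and such that all replies given so far have $p\in X$ and $q\in S$. Initially, $\mathcal I=\{1,\dots,d\}$, $X=S=\{0\}$ and $F=G=I$.

Let $\ell<k$, and let $U$ be the next test. Denote by $J$ the set of all $a\in\mathcal I\setminus R$ with

$$\|f_a-\mathbf 1_a\|^2\le16\varphi_\ell/d\qquad\text{and}\qquad\|g_a-\mathbf 1_a\|^2\le16\varphi_\ell/d .$$

Each inequality fails for at most $d/16$ indices. Hence $|J|\ge d/2-d/4-d/8\ge3000$.

The subspace $\hat U:=\{\omega\in U\mid p\perp S,\ q\perp X\}$ has dimension at least $|\mathcal I|+1$ by (F1). By Lemma 2.4, it is a test in $\mathbb R^{\mathcal I}$ with the maps $\hat p=G^Tp$, $\hat q=F^Tq$ and $t$. We give the reply that Lemma 2.3 provides for this test and the set $J$. Thus $p^Tq=\hat p^T\hat q=0$, and $\hat p,\hat q$ satisfy (3).

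We update the frame in two stages. If $\hat q\ne0$, apply Lemma 2.5 with $w=\hat q$ and the indices $i_1,i_2$. Otherwise keep the frame. In either case, the resulting frame has $q\in S'$ and $p\perp S'$ by Lemma 2.4.

The vector $w':=G'^Tp$ is the restriction of $\hat p$ to $\mathcal I'$. If $w'=0$, then $p\in X'$ by Lemma 2.4. Otherwise apply Lemma 2.5 to $w'$ and the indices $i_3,i_4$, with the roles of $(X,F)$ and $(S,G)$ exchanged. The enlarged subspace $X$ then contains $F'w'$, and hence $p$.

At most four indices have been removed, none of them in $R$. Apart from the deletion of columns, the first stage changes only $F$ and the second only $G$. By (4) and the choice of $J$, both new sizes are at most $\varphi_{\ell+1}$. This completes the induction.

At the end, $|\mathcal I|$ is even and at least $d/2$. Split $\mathcal I$ into sets $\mathcal I_0,\mathcal I_1$ of equal size with $R\subseteq\mathcal I_1$, and define

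$$L_j:=X+\operatorname{span}\{f_a\mid a\in\mathcal I_j\}\quad(j=0,1),\qquad p^*:=\sum_{a\in R}f_a,\qquad q^*:=\sum_{a\in R}g_a .$$

Both subspaces have dimension $d/2$, contain $X$, and are orthogonal to $S$. This proves (a). Furthermore, $p^*\in L_1$, and $q^*\perp L_0$ by (F2).

Let $v\in\{p^*,q^*\}$. By (F3), the vector $v-\mathbf 1_R$ is nonnegative and supported on the at most $4k$ indices outside $\mathcal I$. Its squared norm is at most $|R|\varphi_k\le16k\gamma d$. This gives the first two inequalities in (5). With $s:=32k/\sqrt d$, it also gives

$$\mathbf 1^Tv\le\frac d4+\sqrt{4k\cdot16k\gamma d}=\frac d4\big(1+s\exp(s)\big)\le\frac d4\exp(2s)=\gamma\,\frac d4 .\qquad\square$$

## 3 Nonlinear Second-Order Cone Programs

In this section there are no equality constraints. For $\kappa\ge1$, let $\mathcal Q(\kappa)$ be the class of problems

$$\min\ f(x)=\tfrac12x^THx-c^Tx\quad\text{s.t.}\quad x\in\mathcal K,$$

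where $H$ is symmetric, $I\preceq H\preceq\kappa I$, $c\in\mathcal K$ and $\|c\|=1$. Write

$$\nu:=-2\min_{x\in\mathcal K}f(x)=\max_{x\in\mathcal K}\,(2c^Tx-x^THx).$$

The solution $x^*$ satisfies $\nu=c^Tx^*=x^{*T}Hx^*$, so $\|x^*\|\le1$. Taking $x=c/\kappa$ shows that $\nu\ge1/\kappa$.

These problems have no local degeneracy. Every matrix $W$ allowed in Definition 2.1 is nonsingular, since $W\Delta z=0$ implies $\Delta x^TH\Delta x=\Delta x^T\Delta\lambda\le0$. The semismooth Newton method converges locally quadratically by [7, Theorem 3.8]. The following result bounds the cost of getting close to the solution.

**Theorem 3.1** *Let $\mathcal K$ be any product of $r\ge10^5$ second-order cones, and let $\kappa\ge5$. Suppose that, for every problem in $\mathcal Q(\kappa)$, a black-box Newton method returns a number in $[\nu/2,2\nu]$ after at most $k$ queries. Then*

$$k\ge\min\left\{\frac r9,\ \frac{\sqrt r}{131}\,\ln\Big(1+\sqrt{\kappa/r}\Big)\right\}.$$

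**Proof.** Assume that $k<r/9$ and let $d:=4\lfloor r/4\rfloor$, so that Proposition 2.6 applies. Let $E\in\mathbb R^{n\times d}$ embed $\mathbb R^d$ as the axial components of the first $d$ cones. For a subspace $L\subseteq\mathbb R^d$, let $\Pi$ be the orthogonal projector onto $L^\perp$, and put

$$H:=I+(\kappa-1)E\Pi E^T,\qquad c:=E\mathbf 1_R/\|\mathbf 1_R\| .$$

This problem belongs to $\mathcal Q(\kappa)$, and $c$ does not depend on $L$.

We first convert a query into a test. For $(\Delta x,q,t)\in\mathbb R^n\times\mathbb R^d\times\mathbb R$, define

$$p:=E^T\Delta x-q,\qquad\Delta\lambda:=\Delta x+(\kappa-1)Eq-th_1 .$$

Let $U$ be the space of all triples with $V^a\Delta x+V^b\Delta\lambda=th_3$. Then $\dim U\ge d+1$. If $t=0$, condition (2) gives

$$0\ge\Delta x^T\Delta\lambda=\|\Delta x\|^2+(\kappa-1)\big(p^Tq+\|q\|^2\big),$$

and hence $p^Tq\le0$. Thus $U$ is a test.

If a reply is correct for $L$, then $q=\Pi E^T\Delta x$, and therefore $H\Delta x-\Delta\lambda=th_1$. Moreover, $(\Delta x,t)\ne0$, since otherwise $q=0$ as well. Hence $(\Delta x,\Delta\lambda,t)$ is an answer to the query.

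Answer all queries in this way, using Proposition 2.6. The method then produces the same output for the problems defined by $L_0$ and $L_1$. Their values must therefore satisfy $\nu_1\le4\nu_0$.

Put $\Phi:=1+64k\gamma$. For $L_1$, maximizing over the ray through $Ep^*$ and using (5), we get

$$\nu_1\ge\frac{(c^TEp^*)^2}{\|p^*\|^2}\ge\frac{\|\mathbf 1_R\|^2}{\|p^*\|^2}\ge\frac1\Phi .$$

For $L_0$, every $x\in\mathcal K$ has $E^Tx\ge0$, so

$$c^Tx\le\frac{q^{*T}E^Tx}{\|\mathbf 1_R\|}\le\sqrt\Phi\,\|\Pi E^Tx\|\le\sqrt{\frac\Phi\kappa\,x^THx}.$$

This implies $\nu_0\le\Phi/\kappa$. Consequently, $\kappa\le4\Phi^2$.

Since $\kappa\ge5$, it follows that $k\ge1$, and then $\sqrt\kappa\le130k\gamma$. Let $s:=64k/\sqrt d$. Using $s\le\sinh s$ and the convexity of the exponential function, we obtain

$$\sqrt{\kappa/r}\le\sqrt{\kappa/d}\le\tfrac{130}{64}\,s\exp(s)\le\tfrac{130}{128}\big(\exp(2s)-1\big)\le\exp(130k/\sqrt d)-1 .$$

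The assertion follows because $\sqrt d/130\ge\sqrt r/131$. $\square$

The same bound applies to finding a point $x$ with $\|x-x^*\|\le1/(2\kappa)$, since then $c^Tx\in[\nu/2,2\nu]$. Note that the hard Hessians have only two distinct eigenvalues. Without the cone constraint, two conjugate gradient steps would solve these problems.

Theorem 3.1 is sharp up to a constant in two ranges.

- For $\kappa\le r$, the bound has order $\sqrt\kappa$. The accelerated projected gradient method [13], started at zero, solves the task with $O(\sqrt\kappa)$ products with $H$.
- For $r^2\le\kappa\le\exp(\sqrt r)$, the bound has order $\sqrt r\log\kappa$. Barrier path-following [14] on $\{x\in\mathcal K\mid\|x\|\le2\}$, started at $e/\sqrt r$, solves the task with $O(\sqrt r\log(r\kappa))$ queries.

For $r<\kappa<r^2$, the second method is optimal up to a factor $O(\log r)$.

## 4 Linear Second-Order Cone Programs

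Let $\mathcal L$ be the class of problems

$$\min\ e^Tx\quad\text{s.t.}\quad Ax=Ae,\ \ x\in\mathcal K,$$

where $m$ is arbitrary and $A$ has orthonormal rows. The point $(x,\mu,\lambda)=(e,0,e)$ is strictly feasible, lies on the central path, and has duality gap $r$. Thus initialization and the conditioning of $A$ play no role in the following result.

**Theorem 4.1** *Let $\mathcal K$ be any product of $r\ge10^5$ second-order cones, and let $0<\varepsilon\le2^{-10}$. A black-box Newton method that returns the optimal value of every problem in $\mathcal L$ with error at most $\varepsilon r$ makes at least*

$$\min\left\{\frac r{32},\ \frac{\sqrt r}{512}\,\ln\frac1\varepsilon\right\}-1$$

*queries on some problem in $\mathcal L$.*

**Proof.** We regard $b=Ae$ as the result of one additional query made at the start. Let $k$ bound the number of queries including this one, and assume that $k<r/32$. Put $d:=4\lfloor r/12\rfloor$. Then $r/4\le d\le r/3$, and Proposition 2.6 applies.

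We first define the problems. For $x\in\mathbb R^n$, denote the axial components of the first $3d$ cones by $(y,\theta,w)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^d$. Let $Z$ be the subspace on which all other components vanish and

$$\theta_1=\cdots=\theta_d,\qquad(\mathbf 1+\gamma^{-1}\mathbf 1_R)^Ty+\mathbf 1^Tw=0 .$$

Then $\dim Z^\perp=n-2d\ge d$. Define $B\in\mathbb R^{d\times n}$ by $Bx:=y-\theta_1\mathbf 1$. This matrix maps $Z$ onto $\mathbb R^d$. Hence $B^T$ is injective, and its range meets $Z^\perp$ only in zero.

For a subspace $L\subseteq\mathbb R^d$ of dimension $d/2$, let

$$N(L):=\{x\in Z\mid Bx\in L\},\qquad\text{so that}\qquad N(L)^\perp=Z^\perp\oplus B^TL^\perp .$$

We will use matrices $A$ with null space $N(L)$. The number of rows, $m=\dim Z^\perp+d/2$, does not depend on $L$.

Next we explain how queries are answered. The matrix $A^T$ is built gradually, as a linear isometry $T$ from a subspace $Y\subseteq\mathbb R^m$ into $\mathbb R^n$. Initially $Y=\{0\}$. Each query increases $\dim Y$ by at most two, so $\dim Y\le2k<d$ throughout.

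Given a query with $h_2\notin Y$, first extend $T$ to $Y+\operatorname{span}\{h_2\}$, using a unit vector of $Z^\perp$ that is orthogonal to $TY$. In all cases, $Th_2$ is now defined. For $(\xi,\zeta,q,t)\in Z\times Z^\perp\times\mathbb R^d\times\mathbb R$, put

$$p:=B\xi,\qquad\sigma:=\zeta+B^Tq,\qquad\Delta x:=\xi+\delta\sigma+tTh_2,\qquad\Delta\lambda:=\sigma-th_1 .$$

Let $U$ be the space of all such quadruples with $V^a\Delta x+V^b\Delta\lambda=th_3$. Then $\dim U\ge d+1$. For $t=0$, condition (2) gives

$$0\ge\Delta x^T\Delta\lambda=p^Tq+\delta\|\sigma\|^2 .$$

Thus $U$ is a test, and we take the reply given by Proposition 2.6. Extend $T$, if necessary, so that $\sigma\in TY$, and put $\Delta\mu:=-T^{-1}\sigma$. We answer with $(\Delta x,\Delta\mu,\Delta\lambda,t)$. This vector is nonzero, since otherwise $t=0$, $\sigma=0$ and $\xi=0$, and then also $\zeta=0$ and $q=0$.

At the end, all replies are correct for $L_j$, $j=0,1$. Hence every $\xi$ lies in $N(L_j)$, and $TY\subseteq N(L_j)^\perp$. Extend $T$ to an isometry $A_j^T$ from $\mathbb R^m$ onto $N(L_j)^\perp$. For each query we have $A_j\xi=0$, $A_jTh_2=h_2$, $A_j^T\Delta\mu=-\sigma$ and $A_j\sigma=-\Delta\mu$. Therefore

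$$-A_j^T\Delta\mu-\Delta\lambda=th_1,\qquad A_j\Delta x+\delta\Delta\mu=th_2 .$$

So all answers are valid for both $A_0$ and $A_1$. In particular, $A_0e=A_1e$, and the method returns the same number for both problems.

It remains to compare the optimal values. The feasible set is $(e+N(L_j))\cap\mathcal K$. Since $Be=0$, it is described by

$$y,\theta,w\ge0,\qquad\theta=\theta_1\mathbf 1,\qquad y-\theta_1\mathbf 1\in L_j,\qquad(\mathbf 1+\gamma^{-1}\mathbf 1_R)^Ty+\mathbf 1^Tw=2d+\frac d{4\gamma},$$

with all other components equal to those of $e$. By the last equation, the objective on this set is

$$e^Tx=C+d\,\theta_1-\gamma^{-1}\mathbf 1_R^Ty,$$

where the constant $C$ does not depend on $j$.

For $j=0$, every feasible point satisfies

$$\mathbf 1_R^Ty\le q^{*T}y=\theta_1\mathbf 1^Tq^*\le\gamma d\,\theta_1/4$$

by (5). Hence the optimal value is at least $C$.

For $j=1$, take $\theta=0$ and $y=p^*/\gamma$. By (5), we have $(\mathbf 1+\gamma^{-1}\mathbf 1_R)^Ty\le d/2$, so a suitable $w\ge0$ exists. Hence the optimal value is at most $C-d/(4\gamma^2)$.

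It follows that $2\varepsilon r\ge d/(4\gamma^2)\ge r/(16\gamma^2)$. Since $\varepsilon\le2^{-10}$, this gives

$$\exp(128k/\sqrt d)=\gamma^2\ge\frac1{32\varepsilon}\ge\varepsilon^{-1/2}.$$

Thus $k\ge\sqrt d\,\ln(1/\varepsilon)/256\ge\sqrt r\,\ln(1/\varepsilon)/512$. $\square$

Semismooth methods usually stop when $\|M(z)\|$ is small. The next lemma transfers Theorem 4.1 to this criterion.

**Lemma 4.2** *For a problem in $\mathcal L$, suppose that $\|M(z)\|\le\eta\le1/42$. Then $e^TP_{\mathcal K}(x-\lambda)$ differs from the optimal value by at most $13\eta r$.*

**Proof.** Put $\hat x:=P_{\mathcal K}(x-\lambda)$ and $\hat\lambda:=\hat x-x+\lambda$. These vectors lie in $\mathcal K$ and are orthogonal. Since $A$ has orthonormal rows, there are $\tilde x\in e+\ker A$ and $\tilde\lambda\in e+\operatorname{range}A^T$ within distance $2\eta$ of $\hat x$ and $\hat\lambda$, respectively. Let

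$$u:=\tilde x-\hat x+3\eta e,\qquad v:=\tilde\lambda-\hat\lambda+3\eta e .$$

The ball of radius $2/3$ around $e$ lies in $\mathcal K$. Hence $u$, $v$, $6\eta e-u$ and $6\eta e-v$ all belong to $\mathcal K$. It follows that

$$x':=\frac{\hat x+u}{1+3\eta}\qquad\text{and}\qquad\lambda':=\frac{\hat\lambda+v}{1+3\eta}$$

are primal and dual feasible. By self-duality of $\mathcal K$ and $(x'-e)^T(\lambda'-e)=0$, their gap $g:=x'^T\lambda'$ satisfies

$$g=\frac{u^T(\hat\lambda+v)+\hat x^Tv}{(1+3\eta)^2}\le6\eta\,(e^T\lambda'+e^Tx')=6\eta\,(r+g).$$

Thus $g\le7\eta r$, and $e^Tx'$ is within $7\eta r$ of the optimal value. Finally, $0\le e^Tx'\le r+g\le2r$ and $0\le e^Tu\le6\eta r$, so

$$|e^T\hat x-e^Tx'|=|3\eta\,e^Tx'-e^Tu|\le6\eta r .\qquad\square$$

Combining these results with the known upper bound, we obtain the exact order of the complexity. By the *complexity* of a task we mean the least worst-case number of queries over all black-box Newton methods that solve it on $\mathcal L$.

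**Theorem 4.3** *Let $\mathcal K$ be any product of $r\ge10^5$ second-order cones.*

*(a) For $\exp(-\sqrt r)\le\varepsilon\le2^{-10}$, the complexity of finding a primal-dual feasible point with gap at most $\varepsilon r$ is $\Theta(\sqrt r\log(1/\varepsilon))$. The same holds for finding the optimal value with error at most $\varepsilon r$.*

*(b) For $\exp(-\sqrt r)\le\eta\le1/r$, the complexity of finding $z$ with $\|M(z)\|\le\eta$ is $\Theta(\sqrt r\log(1/\eta))$.*

*(c) If $n=O(r)$, the complexity of the tasks in (a) is $\Theta(\min\{r,\sqrt r\log(1/\varepsilon)\})$ for all $0<\varepsilon\le2^{-10}$.*

*The constants in (a) and (b) are absolute.*

**Proof.** The short-step primal-dual method of [15], started at $(e,0,e)$, keeps its iterates feasible and reduces the gap by a factor $\varepsilon$ in $O(\sqrt r\log(1/\varepsilon))$ iterations. Each iteration is one query with a positive definite $V^a$ and $V^b=I$. Together with Theorem 4.1, this proves (a).

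For $x,\lambda\in\mathcal K$ and $\hat x=P_{\mathcal K}(x-\lambda)$, the projection inequality gives

$$\|x-\hat x\|^2\le\lambda^T(x-\hat x)\le\lambda^Tx .$$

Hence a feasible point with gap $\eta^2$ has $\|M(z)\|\le\eta$. Since $\eta\le1/r$, this gives the upper bound in (b). The lower bound follows from Lemma 4.2 and Theorem 4.1 with $\varepsilon=13\eta\le\min\{2^{-10},\sqrt\eta\}$.

Finally, $m\le n$ products with $A^T$ reveal $A$, after which no further query is needed. With the bounds above and Theorem 4.1, this proves (c). $\square$

## 5 Final Remarks

Among deterministic methods that see the data only through the systems (1), short-step interior-point methods have optimal worst-case complexity for linear SOCPs in the ranges of Theorem 4.3. Within this model, line searches, smoothing, proximal terms, active-set guesses and new barriers cannot reduce the order of the bound. The proof of Theorem 4.1 fixes all components other than the axial ones. It therefore also applies to the cone of positive semidefinite $r\times r$ matrices, with the diagonal entries as axial components and $e$ the identity matrix.

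The results count right-hand sides, not factorizations or running time. A method that uses $\ell$ right-hand sides per matrix is only shown to need $1/\ell$ times as many factorizations. Methods that inspect the entries of $A$, or that solve other systems such as the Levenberg–Marquardt equations directly, lie outside the model. For cones of large dimension and $\varepsilon<\exp(-\sqrt r)$, we do not claim that Theorem 4.1 is sharp.

The resisting oracle also depends on the method being deterministic. We do not know whether randomized methods can manage with fewer queries. The weighted path-following method of Lee and Sidford [8] gives no gain on our linear examples, because both the rank and the nullity of $A$ are $\Omega(r)$.
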